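# Critical Slowing Down of OMP with Gaussian Observation Matrices and Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In simulations, Orthogonal Matching Pursuit (OMP) run until its residue vanishes appears to have two outcomes. It either finds a $K$-sparse signal in little more than $K$ iterations, or fails after $M$ iterations, where $M$ is the number of observations. We prove that there is no gap between these outcomes. We consider noise-free observations through an $M\times N$ i.i.d. Gaussian matrix, with $K,M,N$ growing proportionally, and bounded nonzero coefficients whose limiting distribution has no atom at zero. The numbers of correct and false selections, divided by $K$, converge to continuous functions of $\lambda=M/N$ and $\rho=K/M$. As $\rho$ increases, successful runs therefore slow down to almost $M$ iterations before failures begin. For constant amplitude signals and every $\lambda\le1/3$, there is an interval of $\rho$ on which OMP succeeds with probability tending to one but needs more than $\frac32K$ iterations. For every distribution considered, the same holds for any fixed multiple of $K$ once $\lambda$ is small enough. Conversely, for small $\lambda$, we confine the slowdown to an explicitly located window of $O(K\ln\ln(1/\lambda))$ observations.

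## I. Introduction

Let $\mathbf x\in\mathbb R^N$ have $K$ nonzero entries, and let $\mathbf y=\mathbf\Phi\mathbf x\in\mathbb R^M$ be observed, where $K<M<N$. OMP [2] builds an estimate of the support of $\mathbf x$ greedily. Each iteration adds the column of $\mathbf\Phi$ having the largest absolute inner product with the residue. The new residue is the part of $\mathbf y$ orthogonal to all chosen columns.

Following Karahanoglu and Erdogan [1], we write OMP$_e$ for the version that continues until the residue vanishes. It may select false indices and still recover $\mathbf x$. This paper asks how many false indices a successful run can contain.

### A. Phase Transitions

Recovery algorithms are commonly compared through their regions of success in the plane of $\lambda=M/N$ and $\rho=K/M$ [1], [3]. We work in the corresponding limit.

**Definition 1 (Proportional Gaussian model).** Fix $\lambda,\rho\in(0,1)$ and a probability distribution $P$ on $(0,1]$. Let $N\to\infty$ with $M/N\to\lambda$ and $K/M\to\rho$. The entries of $\mathbf\Phi$ are i.i.d. standard Gaussian. The signal is deterministic, $\|\mathbf x\|_\infty\le1$, and the empirical distribution of its nonzero magnitudes converges weakly to $P$.

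The two normalizations do not affect the selections. By conditioning on the signal, the model includes the uniform and the Constant Amplitude Random Sign (CARS) ensembles of [1], [3]. It does not include unbounded coefficients.

### B. Recent Developments on the Number of OMP Iterations

Recovery of all $K$-sparse signals in $K$ iterations is guaranteed by a restricted isometry constant of order $1/\sqrt K$ [4], and the sharp constant is known [5]. Zhang [6] showed that an absolute constant suffices when $O(K)$ iterations are allowed. Wang and Shim [7] reduced the count to $\lceil2.8K\rceil$. For random signals, Livshitz and Temlyakov [8] obtained a factor arbitrarily close to one when the isometry constant is small enough. These conditions do not reach the phase transition.

For a fixed signal and a Gaussian matrix, Tropp and Gilbert [9] proved $K$-step recovery from $O(K\ln N)$ observations. Fletcher and Rangan [10] improved this to about $2K\ln(N-K)$, and [11] gives signal-dependent bounds. In the proportional regime, thresholds have been studied for stagewise OMP [12] and for message passing [13].

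The closest work to our question is [1]. It gives an online condition for recovery within $\frac32K$ iterations, which requires fewer than $\lceil K/2\rceil$ false indices. Its histograms of successful runs, at $N=250$, stay well below that bound. A failed run, on the other hand, lasts $M$ iterations. This suggests that the running time jumps at the transition, so that iterations beyond $\frac32K$, or beyond some larger multiple of $K$, would be useless.

### C. Our Contributions

All results concern the model of Definition 1.

Theorem 1 shows that the limiting numbers of correct and false indices are continuous on the whole $(\lambda,\rho)$ square. Neither the running time nor the recovered fraction of the support can jump.

Theorem 2 is the main result. For each $\lambda$ there is a critical value $\rho^*(\lambda)$ below which OMP$_e$ succeeds, and the number of iterations approaches $M$ as $\rho\uparrow\rho^*$. Thus successful runs need up to $K/\rho^*$ iterations. We prove that $1/\rho^*>3/2$ for CARS signals whenever $\lambda\le1/3$, and that $1/\rho^*\to\infty$ as $\lambda\to0$ for every $P$. No guarantee of the type in [1], [6]–[8], with a fixed multiple of $K$ iterations, can therefore cover the entire region of success.

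Theorem 3 shows that slow runs occupy a narrow range when $\lambda$ is small. It locates $1/\rho^*$, which has order $\ln(1/\lambda)$, to within $O(\ln\ln(1/\lambda))$. Outside a window of that width, OMP$_e$ either fails or obeys the bound of [1].

The proofs describe the correlations as Brownian motions absorbed at a moving barrier. Brownian motion was introduced into the analysis of OMP in [10], for the false columns along a run restricted to the true support. We treat all columns along the actual run, using Gaussian conditioning as in [14]. The limit resembles an inverse first-passage problem [15], but it has several particle types and an unknown drift. The main step is to show that this limit is unique. We use a gradient estimate in the spirit of Modica [16], together with Kato's inequality [17].

### D. Notation

The support of $\mathbf x$ is $T$, and the columns of $\mathbf\Phi$ are $\phi_i$. After $l$ iterations, the support estimate is $T^l=\{t_1,\dots,t_l\}$ and the residue is $\mathbf r^l$. The vector $\mathbf u^l$ is $\mathbf x$ with the entries in $T^l$ removed, and $U_l=\|\mathbf u^l\|_2^2$.

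OMP$_e$ terminates after $L$ iterations, with $n_c$ correct and $n_f$ false indices. Almost surely, $L$ is the smaller of $M$ and the first $l$ with $T\subset T^l$, and recovery is exact if and only if $T\subset T^L$.

Changing the signs of $x_i$ and $\phi_i$ together does not affect the run. We may therefore assume that the empirical law of the $x_i$ converges to that of the following symmetric variable $X$. With probability $\varepsilon=\lambda\rho$, it equals a symmetric variable $\xi$ with $|\xi|\sim P$. Otherwise it is zero.

We write $Z$ for a standard Gaussian variable independent of $X$ and $\xi$, and $\psi_h$ for the $\mathcal N(0,h)$ density. We put $\mathbb E[V;E]=\mathbb E[V\mathbf 1_E]$. The abbreviation w.h.p. means with probability tending to one. The constant $C$ may change from line to line.

## II. Theoretical Analysis

### A. Preliminaries

The final iterations are handled by a known online guarantee. It is the noise-free case of [6, Theorem 2.1], with initial set $T^l$.

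**Lemma 1 (Zhang [6]).** Suppose that $\alpha_-\|\mathbf v\|_2^2\le\|\mathbf\Phi\mathbf v\|_2^2\le\alpha_+\|\mathbf v\|_2^2$ for all $s$-sparse $\mathbf v$. Put $\alpha=\alpha_+/\alpha_-$, $k=|T-T^l|$ and $k'=\lceil4k\alpha\ln(20\alpha)\rceil$. If $l+k+k'\le s$, then the residue vanishes within $k'$ further iterations.

**Lemma 2.** For each $\eta\in(0,\lambda)$ there is $\kappa=\kappa(\lambda,\eta)>0$ such that the following hold w.h.p.

1. $\|\mathbf\Phi\|\le3\sqrt N$.
2. $\|\mathbf\Phi\mathbf v\|_2\ge\kappa\sqrt N\|\mathbf v\|_2$ whenever $\|\mathbf v\|_0\le M-\eta N$.
3. If $|S|\le M-\eta N$, the distance from $\mathbf\Phi\mathbf x$ to the span of $\mathbf\Phi_S$ is at least $\kappa\sqrt N\|\mathbf x_{S^c}\|_2$.

*Proof:* The first bound is standard. For the others, we use $\Pr(\chi_d^2\le sd)\le(es)^{d/2}$.

The sparse unit vectors in the second claim have a $\kappa$-net of size at most $2^N(3/\kappa)^{M-\eta N}$. A net point has an image of norm below $4\kappa\sqrt N$ with probability at most $(C\kappa)^M$. The union bound is $C^N\kappa^{\eta N}$, which tends to zero for small $\kappa$.

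For a fixed $S$, the squared distance in the third claim has the law of $\|\mathbf x_{S^c}\|_2^2\chi^2_{M-|S|}$. A union bound over at most $2^N$ sets completes the proof. ∎

### B. A Single Iteration of OMP$_e$

From now on we rescale the observations as $\mathbf y=\mathbf\Phi\mathbf x/N$. For $l<L$, define
$$\tau_l=\|\mathbf r^l\|_2^{-2},\qquad Y_i^l=\tau_l\langle\phi_i,\mathbf r^l\rangle .$$
The next index maximizes $|Y_i^l|$. Since $\langle\mathbf y,\mathbf r^l\rangle=\|\mathbf r^l\|_2^2$,
$$\sum_{i\notin T^l}x_iY_i^l=N.\tag{1}$$

**Lemma 3.** On an enlarged probability space, there are independent standard Brownian motions $W_1,\dots,W_N$, variables $\chi_l\sim\chi^2_{M-l}$, and scalars $A_l$ such that $\tau_0=N^2/(U_0\chi_0)$ and
$$Y_i^l=W_i(\tau_l)+A_lx_i\qquad(i\notin T^l,\ l<L),\tag{2}$$
$$\tau_{l+1}-\tau_l=\frac{(Y^l_{t_{l+1}})^2\,U_l}{U_{l+1}\,\chi_{l+1}}\qquad(l+1<L).\tag{3}$$
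Given the past, including $t_{l+1}$ and $\tau_{l+1}$, the increment $\mathbf W(\tau_{l+1})-\mathbf W(\tau_l)$ is $\mathcal N(0,(\tau_{l+1}-\tau_l)\mathbf I)$.

*Proof:* Let $\mathcal V_l$ be the span of $\mathbf y$ and the selected columns. At stage $l$, reveal these vectors and the projections of all columns onto $\mathcal V_l$. This determines $j=t_{l+1}$. Let $\mathbf G_l$ consist of the unselected columns projected onto $\mathcal V_l^\perp$.

We claim that $\mathbf G_l$ is conditionally standard Gaussian on the space of matrices that have columns in $\mathcal V_l^\perp$ and annihilate $\mathbf u^l$. For $l=0$, this follows because the restriction of $\mathbf\Phi$ to $\mathbf x^\perp$ is independent of $\mathbf y$. The same fact shows that $\mathbf\Phi^*\mathbf y/\|\mathbf y\|_2$ is a standard Gaussian vector up to a multiple of $\mathbf x$.

Assume the claim at stage $l$, and let $\mathbf z$ be column $j$ of $\mathbf G_l$. The projection of the $j$th coordinate vector onto $(\mathbf u^l)^\perp$ has squared length $U_{l+1}/U_l$. Hence
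$$\|\mathbf z\|_2^2=(U_{l+1}/U_l)\chi_{l+1}.$$
The restriction of $\mathbf G_l$ to vectors that vanish at $j$ and are orthogonal to $\mathbf u^{l+1}$ is standard Gaussian and independent of $\mathbf z$.

Split this restriction into its row along $\mathbf z$ and the remaining rows. Since $\mathbf G_l\mathbf u^{l+1}=-x_j\mathbf z$, the remaining rows give the claim at stage $l+1$. The row along $\mathbf z$ shows that $\mathbf\Phi^*\mathbf z/\|\mathbf z\|_2$, outside $T^{l+1}$, is a fresh standard Gaussian vector up to a multiple of $\mathbf u^{l+1}$. We complete the missing Gaussian components with auxiliary independent variables.

The vector $\tau_l\mathbf r^l$ is the unique element of $\mathcal V_l$ that is orthogonal to the selected columns and has inner product one with $\mathbf y$. Therefore
$$\tau_{l+1}\mathbf r^{l+1}=\tau_l\mathbf r^l-Y_j^l\,\mathbf z/\|\mathbf z\|_2^2.$$
The terms on the right are orthogonal, which gives (3).

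Taking inner products with the unselected columns, we find that $\mathbf Y^{l+1}-\mathbf Y^l$ is a multiple of $\mathbf u^{l+1}$ plus a fresh Gaussian vector with covariance $(\tau_{l+1}-\tau_l)\mathbf I$. Each duration is determined before its Gaussian increment is drawn. Interpolating these increments by independent Brownian bridges, and continuing independently after the last one, produces the Brownian motions in (2). ∎

### C. The Limit of a Run

Fix $0<\gamma<\lambda\mathbb EX^2$. We first follow the run up to the first iteration $l_\gamma$ for which
$$(M-l)U_l\le\gamma N^2.$$
For $l\le l_\gamma$, both $M-l$ and $U_l$ are at least $\gamma N-1$. In particular, $l_\gamma<L$. Constants in this subsection and the next may depend on $\gamma$ and on the limiting objects, but not on $N$.

Let $W$ be a standard Brownian motion independent of $X$, and put $\tau_-=1/(\lambda\mathbb EX^2)$.

**Definition 2 (Profile).** Let $A$ be a Lipschitz function on an interval $[\tau_-,\tau_+]$, and let $B:[\tau_-,\tau_+]\to[1,\infty]$ be lower semicontinuous. Define
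$$Y_\tau=W_\tau+XA(\tau),\qquad \sigma=\inf\{\tau\in[\tau_-,\tau_+]:|Y_\tau|\ge B(\tau)\},$$
$$R(\tau)=\lambda-\Pr(\sigma\le\tau),\qquad U(\tau)=\mathbb E[X^2;\sigma>\tau],$$
where $\inf\emptyset=\infty$. We call $(A,B)$ a *profile* if $R(\tau_+)U(\tau_+)=\gamma$ and, for all $\tau\in[\tau_-,\tau_+]$,
$$\mathbb E[XY_\tau;\sigma>\tau]=1,\tag{4}$$
$$\mathbb E[Y_\sigma^2;\sigma\le\tau]=\int_{\tau_-}^\tau R(s)\,ds.\tag{5}$$

Here $\sigma$ represents the time at which a typical index is selected. In a profile, $R,U\ge\gamma$. Since $|Y_\sigma|\ge1$, equation (5) shows that $\sigma$ has a density on $[\tau_-,\tau_+]$ that is positive almost everywhere and at most one. Thus $|R'|\le1$, and $RU$ is strictly decreasing. We extend $A$ linearly to $[0,\tau_-]$, with $A(0)=0$.

For any $A$ and $B$ as above, whether or not (4) and (5) hold,
$$\Pr\Big(\sup_{\tau_-\le s\le\tau}(|Y_s|-B(s))=0\ \Big|\ X\Big)=0.\tag{6}$$
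Indeed, each of the two one-sided suprema equals $\pm W_{\tau_-}$ plus an independent quantity.

**Lemma 4.** Every subsequence has a further subsequence along which, almost surely, every limit point of
$$\big(|T^{l_\gamma}\cap T|,\ |T^{l_\gamma}-T|\big)/N$$
equals $\big(\Pr(X\ne0,\sigma<\infty),\ \Pr(X=0,\sigma<\infty)\big)$ for some profile.

*Proof:* By Lemma 2, $\tau_{l_\gamma}\le\bar\tau$ w.h.p. for a constant $\bar\tau$. Also, in probability, $\tau_0\to\tau_-$ and $\chi_l/(M-l)\to1$ uniformly for $l\le l_\gamma$.

The empirical law of $(x_i,W_i|_{[0,\bar\tau]})$ converges in probability to the law of $(X,W)$. W.h.p., the suprema of $|W_i|$ on this interval have bounded empirical fourth moment and are all at most $\ln N$. By (1) and (2), $A_l$ is then bounded. By (3), the time steps tend uniformly to zero.

With $j=t_{l+1}$, subtracting two instances of (1) gives
$$A_{l+1}-A_l=\frac{x_jY_j^l}{U_{l+1}}-\frac{\langle\mathbf u^{l+1},\mathbf W(\tau_{l+1})-\mathbf W(\tau_l)\rangle}{U_{l+1}}.$$
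Equation (1) implies $|Y_j^l|\ge1$. By (3), the first term is therefore at most $C(\tau_{l+1}-\tau_l)$ in absolute value. The second terms, stopped at $l_\gamma$ or before time exceeds $\bar\tau$, are martingale differences with total variance $O(1/N)$. Their partial sums vanish uniformly in probability by Doob's inequality.

Pass to a subsequence on which all these statements hold almost surely, and fix an outcome. Put $\sigma_i=\tau_l$ if $i=t_{l+1}$ and $l<l_\gamma$. Otherwise put $\sigma_i=\infty$. Any subsequence now has a further one along which:

- $\tau_{l_\gamma}$ converges to some $\tau_+$;
- the interpolated values $A_l$ converge uniformly to a Lipschitz function $A$;
- the empirical law of $(x_i,W_i,\sigma_i)$ converges to the law of some triple $(X,W,\sigma)$.

Summing (3) gives (5) in the limit, since the fourth moment bound supplies uniform integrability. As $|Y_\sigma|\ge1$, the law of $\sigma$ has no finite atom. Then (1) gives (4), and the definition of $l_\gamma$ gives $R(\tau_+)U(\tau_+)=\gamma$. The two index counts converge as stated because $P$ has no atom at zero.

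It remains to identify $\sigma$ as a hitting time. Let $B(\tau)$ be the essential supremum of $|Y_\tau|$ on $\{\sigma>\tau\}$. It is lower semicontinuous by Fatou's lemma, and at least one by (4). Every point in the support of the limit law satisfies $|Y_\tau|\le B(\tau)$ for all $\tau<\sigma$, since a violation at a given $\tau$ is an open condition.

Take an independent copy $(Y',\sigma')$. The greedy selection rule gives
$$\Pr(\sigma<\sigma',\ |Y'_\sigma|>|Y_\sigma|+\eta)=0\qquad(\eta>0),$$
because this open event has zero empirical mass for large $N$. Hence $|Y_\sigma|\ge B(\sigma)$ almost surely on $\{\sigma<\infty\}$.

Thus $\sigma>\tau$ when the supremum in (6) is negative, and $\sigma\le\tau$ when it is positive. Applying (6) at rational times and at $\tau_+$ identifies $\sigma$. ∎

### D. Uniqueness of the Limit

If two profiles could coexist, finite-size fluctuations might decide between quick success and complete failure. We now exclude this.

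Let $p_x(\tau,\cdot)$ be the density of $Y_\tau$ on $\{\sigma>\tau\}$, given $X=x$. Put
$$p=\mathbb Ep_X,\qquad v=A'\,\mathbb E[Xp_X]/p,$$
$$\Omega=\{(\tau,y):\tau_-<\tau<\tau_+,\ |y|<B(\tau)\}.$$
The set $\Omega$ is open. In the coordinate $y-xA(\tau)$, each $p_x$ is a positive solution of the heat equation there, and is bounded uniformly in $x$. Hence $p$ is positive in $\Omega$, smooth in $y$, and locally Lipschitz in $\tau$ together with its $y$-derivatives.

**Lemma 5.** The density $p$ is continuous on $[\tau_-,\tau_+]\times\mathbb R$. In $\Omega$, both $v$ and $v_y$ are bounded.

*Proof:* By the strong Markov property,
$$p(\tau,y)=\mathbb E\psi_\tau(y-XA(\tau))-\mathbb E[\psi_{\tau-\sigma}(y-XA(\tau)-W_\sigma);\sigma<\tau].$$
The second integrand is at most $(\tau-\sigma)^{-1/2}$. It is uniformly integrable because $\sigma$ has a bounded density. This proves continuity.

Let $\Lambda$ be a Lipschitz constant of $A$ on $[0,\tau_+]$. We claim that, for $|x|\le1$,
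$$|\partial_y\ln(p_x/p_0)|\le\Lambda.\tag{7}$$
First impose the barrier at finitely many times. We show by induction that $p_0$ is log-concave and that $p_x/(e^{\Lambda y}p_0)$ is nonincreasing. Both properties hold for the initial Gaussian densities and survive restriction to an interval. Log-concavity also survives Gaussian convolution.

Put $g=e^{\Lambda y}p_0$. After free evolution for a time $h$, with drift displacement $s\le\Lambda h$, the ratio is proportional to
$$\frac{(\psi_h*p_x)(y-s)}{(\psi_h*g)(y-s)}\cdot\frac{(\psi_h*g)(y-s)}{(\psi_h*g)(y-\Lambda h)}.$$
The first factor is nonincreasing because Gaussian convolution preserves monotone likelihood ratios. The second is nonincreasing by log-concavity. This completes the induction, and reflection gives the lower bound in (7).

Now let the finite sets of times increase to a set over which the graph of $B$ is dense in its full graph. By (6), the densities decrease to $p_x$ almost everywhere. This proves (7). Differentiating $v$ then gives $|v|\le\Lambda$ and $|v_y|\le2\Lambda^2$. ∎

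For $y\ge0$, define
$$F(\tau,y)=\mathbb E[Y_\tau^2;\sigma>\tau,|Y_\tau|>y],\qquad q=-F_y=2y^2p.$$
In distributions, $p_\tau=\frac12p_{yy}-(vp)_y-\mu$, where $\mu$ is the law of $(\sigma,Y_\sigma)$. Integration by parts gives
$$F_\tau=\tfrac12F_{yy}+4yp+2y^2vp+I-k,\tag{8}$$
where
$$I=2\int_y^\infty(1+2zv)p\,dz,\qquad k(\tau,y)\,d\tau=\mathbb E[Y_\sigma^2;|Y_\sigma|>y,\sigma\in d\tau].$$
By (5), $k=R$ in $\Omega$.

**Lemma 6.** The barrier $B$ is finite on $(\tau_-,\tau_+)$, and $B(\tau)-V_1\tau$ is nonincreasing there for some constant $V_1$.

*Proof:* We work on $y\ge1/2$. Set
$$w=v+2/y,\qquad \mathcal L=\partial_\tau-\tfrac12\partial_y^2+w\partial_y.$$
By (8) and Lemma 5, the following hold in $\Omega$ outside a null set of times:
$$\mathcal LF=-R+I,\qquad |I|\le CF,\qquad \mathcal Lq=-w_yq-I_y\le Cq.\tag{9}$$
The functions $F$ and $q$ are continuous and bounded. They vanish for $y\ge B(\tau)$ and have uniform Gaussian tails. Equation (4) gives $1\le\frac12+2F(\tau,\frac12)$, so $F(\tau,\frac12)\ge\frac14$.

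*Step 1: a gradient bound.* Let $\bar q=\sup q$. For constants $C_1$ and $V\ge2C_1\bar q$, define
$$\Gamma(\tau,q)=\int_0^q\frac{s\,ds}{2R(\tau)+s(V-C_1s)}.$$
For $0<q\le\bar q$,
$$\Gamma\le\min\Big\{\frac{q^2}{4R},\frac{2q}V\Big\},\qquad q\Gamma_q+|\Gamma_\tau|\le Cq^2,\qquad\frac{\Gamma_{qq}}{\Gamma_q^2}=\frac{2R}{q^2}+C_1.$$
Here $C$ is independent of $C_1$ and $V$.

We show that $H=F-\Gamma(\tau,q)$ is nonnegative. At a negative interior minimum in $y$, we have $q>0$, so the point lies in $\Omega$. There $q_y=-q/\Gamma_q$ and $F\le Cq^2$. By (9),
$$\begin{aligned}H_\tau\ge\mathcal LH&=-R+I-\Gamma_\tau-\Gamma_q\mathcal Lq+\tfrac12\Gamma_{qq}q_y^2\\&\ge(C_1/2-C)q^2.\end{aligned}$$
Fix $C_1$ so that this is nonnegative.

For large $V$, we have $H>0$ at $y=1/2$. At time $\tau_-$, the density is a Gaussian mixture with bounded means, so $q\le C(1+y)F$. Thus $q^2/(4R)\le F$ for large $y$. On the remaining bounded interval, $2q/V\le F$ once $V$ is large. Hence $H(\tau_-,\cdot)\ge0$.

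The function $\inf_yH(\tau,y)$ is continuous. Where it is negative, its minimizers stay locally in a compact subset of $\Omega$. It is therefore locally Lipschitz there, and its derivative is almost everywhere $H_\tau\ge0$ at a minimizer. It cannot become negative. Consequently,
$$F\ge\int_0^q\frac{s\,ds}{2R+Vs}.\tag{10}$$

*Step 2: comparison with a travelling wave.* Put $\omega(z)=2(e^{Vz}-1-Vz)/V^2$ for $z\ge0$, and $\omega(z)=0$ for $z<0$. For $z>0$,
$$\omega''=2+V\omega',\qquad\omega\le\omega'/V.$$
The pair $(F,q)=(R\omega,R\omega')$ gives equality in (10). So (10) implies that $\omega^{-1}(F/R)$ is 1-Lipschitz in $y$ where $F>0$. If $B(s)<\infty$, it follows that
$$F(s,y)\le R(s)\,\omega(B(s)-y).$$

For $\tau\ge s$, set
$$G(\tau,y)=R(\tau)\,\omega\big(B(s)+V_1(\tau-s)-y\big).$$
Taking $V$ large ensures that $G>F$ at $y=1/2$. At a positive maximum of $F-G$ in $y$, we have $F>0$ and hence $q>0$. The argument of $\omega$ is therefore positive, and
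$$\begin{aligned}(F-G)_\tau\le\mathcal L(F-G)&=I-R'\omega-R(V_1-V/2-w)\omega'\\&\le C(F-G),\end{aligned}$$
provided $V_1$ is large. The argument of Step 1 and Gronwall's inequality give $F\le G$. Since $F>0$ below the barrier,
$$B(\tau)\le B(s)+V_1(\tau-s).$$

Finally, $B(s)<\infty$ for almost every $s$, because $\sigma$ has a positive density. The last inequality extends finiteness to the whole open interval. ∎

In particular, $B$ has at most countably many discontinuities. Hence $|Y_\sigma|=B(\sigma)$ almost surely, and (5) gives
$$\Pr(\sigma\in d\tau)=\frac{R}{B^2}\,d\tau,\qquad k=R\,\mathbf 1_{y<B}.\tag{11}$$
Also, $\int B\,d\tau\le\gamma^{-1}\mathbb E[|Y_\sigma|^3;\sigma<\infty]<\infty$.

**Lemma 7.** Any two profiles with the same $\lambda,\rho,P,\gamma$ have the same endpoint $\tau_+$ and the same law of $(X,\sigma)$.

*Proof:* Mark the second profile with tildes, and use the same $(X,W)$ for both. On the common time interval, put
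$$\Delta=|A-\tilde A|,\qquad d=|B-\tilde B|+\Delta,$$
$$D(\tau)=\mathbb E\big[(1+W_\tau^2)\,|\mathbf 1_{\sigma>\tau}-\mathbf 1_{\tilde\sigma>\tau}|\big].$$
By (4), $A=(1-\mathbb E[XW_\tau;\sigma>\tau])/U$. By (11), $R=\lambda\exp(-\int B^{-2})$. Therefore
$$\Delta\le CD,\qquad |R-\tilde R|(\tau)\le C\int_{\tau_-}^\tau d.\tag{12}$$

*Step 1: the barriers control the selections.* Suppose that $\tilde\sigma=s<\sigma$, and by symmetry that $\tilde Y_s>0$. Then $Y_s\ge B(s)-d(s)$. By Lemma 6, the event $\sigma>\tau$ requires
$$W_t-W_s\le d(s)+C(t-s)\qquad(s\le t\le\tau).$$
By the first-passage formula for Brownian motion with drift, this has conditional probability at most $Cd(s)/\sqrt{\tau-s}$.

If $d(s)\le1$, Lemma 6 also gives $1+W_\tau^2\le C\tilde B(s)^2$ on $\{\sigma>\tau\}$. If $d(s)>1$, we simply bound the conditional expectation of $1+W_\tau^2$ by $C\tilde B(s)^2$. In both cases, the conditional contribution to $D(\tau)$ is at most $C\tilde B(s)^2d(s)/\sqrt{\tau-s}$. Integrating against (11), and exchanging the profiles, gives
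$$D(\tau)\le C\int_{\tau_-}^\tau\frac{d(s)}{\sqrt{\tau-s}}\,ds.\tag{13}$$

*Step 2: the selections control the barriers.* Define
$$\hat F(\tau,y)=\mathbb E[Y_\tau^2;\tilde\sigma>\tau,|Y_\tau|>y].$$
This uses the positions of the first profile and the stopping time of the second. It satisfies (8) with its own densities, the same $A'$, and a sink $\hat k$.

The terms $4yp+2y^2vp+I$ are linear in $p$ and $A'\mathbb E[Xp_X]$. Their values for $F$ and $\hat F$ thus differ by at most $CD$ in $L^1(dy)$. Moreover, $\big||Y_{\tilde\sigma}|-\tilde B(\tilde\sigma)\big|\le\Delta(\tilde\sigma)$ and $\tilde B\ge1$. Hence
$$\int_0^\infty|\hat k-\tilde R\,\mathbf 1_{y<\tilde B}|\,dy\le C\Delta.$$
It follows that $u=F-\hat F$ vanishes at time $\tau_-$ and satisfies
$$u_\tau-\tfrac12u_{yy}=-R(\mathbf 1_{y<B}-\mathbf 1_{y<\tilde B})+\mathcal E,$$
where
$$\|\mathcal E\|_{L^1(dy)}\le CD+\tilde B\,|R-\tilde R|.$$

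Since $u_y(\tau,0)=0$, we may extend $u$ evenly. The right side is integrable, so Kato's inequality
$$(\partial_\tau-\tfrac12\partial_y^2)|u|\le\operatorname{sgn}(u)\,(\partial_\tau-\tfrac12\partial_y^2)u$$
applies. Integrating it gives
$$\int_{\tau_-}^\tau R\int_0^\infty\operatorname{sgn}(u)(\mathbf 1_{y<B}-\mathbf 1_{y<\tilde B})\,dy\,ds\le\int_{\tau_-}^\tau\|\mathcal E\|_{L^1}\,ds.$$
If $\tilde B+\Delta<y<B$, then $\hat F=0<F$. If $B<y<\tilde B-\Delta$, then $F=0<\hat F$. The inner integral is therefore at least $|B-\tilde B|-2\Delta$. Together with (12), this yields
$$\int_{\tau_-}^\tau d\le C\int_{\tau_-}^\tau\big(D+\tilde B\,|R-\tilde R|\big).\tag{14}$$

*Step 3: conclusion.* Suppose that $d=0$ almost everywhere up to a time $s$. By (12)–(14),
$$\int_s^{s+h}d\le C\Big(\sqrt h+\int_s^{s+h}\tilde B\Big)\int_s^{s+h}d.$$
The prefactor is below one for small $h$, uniformly in $s$. Hence $d=0$ almost everywhere on the common interval, and $D=0$ by (13). Since $RU$ is strictly decreasing, the endpoints also agree. ∎

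### E. Continuity of the Numbers of Correct and False Indices

**Theorem 1.** For each $P$ there are continuous functions $c$ and $f$ on $(0,1)^2$ such that, in the model of Definition 1,
$$n_c/K\to c(\lambda,\rho),\qquad n_f/K\to f(\lambda,\rho)$$
in probability. In terms of the profiles,
$$\varepsilon c=\lim_{\gamma\to0}\Pr(X\ne0,\sigma<\infty),\qquad\varepsilon f=\lim_{\gamma\to0}\Pr(X=0,\sigma<\infty).\tag{15}$$

*Proof:* By Lemmas 4 and 7, the two counts at iteration $l_\gamma$, divided by $N$, converge in probability to the probabilities in (15). These increase as $\gamma$ decreases. For convergence at termination, it suffices to show that for each $\eta>0$ and all sufficiently small $\gamma$,
$$L-l_\gamma\le\eta N\quad\text{w.h.p.}$$

This is immediate if $M-l_\gamma\le\eta N$. Otherwise $U_{l_\gamma}\le\gamma N/\eta$. For any $s>0$, the number of missing correct indices is then at most
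$$|\{i:0<|x_i|\le s\}|+\frac{\gamma N}{\eta s^2}.$$
Choosing first $s$ and then $\gamma$ makes this an arbitrarily small fraction of $N$. By Lemma 2, the ratio $\alpha$ at sparsity $M-\eta N/2$ is bounded in terms of $\lambda$ and $\eta$ only. Lemma 1 therefore gives termination within $\eta N/2$ further iterations.

For continuity, let $(\lambda_k,\rho_k)\to(\lambda,\rho)$. For each $k$, choose a finite problem of size at least $k$ whose ratios and coefficient distribution are within $1/k$ of $(\lambda_k,\rho_k,P)$. Choose it so large that its normalized counts are within $1/k$ of $(c,f)(\lambda_k,\rho_k)$ with probability at least $1-1/k$.

These problems themselves form a sequence satisfying Definition 1 with parameters $(\lambda,\rho,P)$. Their normalized counts thus converge to $(c,f)(\lambda,\rho)$, which proves continuity. ∎

The limit of $L/M$ is $\rho(c+f)$. If it is below one, OMP$_e$ recovers $\mathbf x$ w.h.p., and $c=1$. If $c<1$, OMP$_e$ fails w.h.p., and $\rho(c+f)=1$.

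## III. Analysis of the Phase Transition

### A. A Necessary Condition for Recovery

Optional stopping turns (4) into $AU=1+\mathbb E[XW_\sigma;\sigma\le\tau]$. Differentiating gives
$$UA'\,d\tau=\mathbb E[XY_\sigma;\sigma\in d\tau].\tag{16}$$

The coefficient distribution will enter through the nondecreasing function
$$\mathcal M(h)=\sup_{a>0}\mathbb E\big[(a\xi)^2;|a\xi+Z|<h\big].$$
For $0<s\le1$, it satisfies
$$\tfrac14h^2\,\mathbb E\xi^2\Pr(|Z|<h/2)\le\mathcal M(h)\le(h+1)^2,\qquad\mathcal M(sh)\ge s^3\mathcal M(h).\tag{17}$$
The first bound uses $a=h/2$. The second uses $|a\xi|\le h+|Z|$ on the event in question. The third follows from $\Pr(|sm+Z|<sh)\ge s\Pr(|m+Z|<h)$.

**Lemma 8.**

1. If $c(\lambda,\rho)=1$ and $\Pr(|Z|\ge h)\ge(\lambda-\varepsilon)/(1-\varepsilon)$, then $1/\rho\ge\mathcal M(h)$.
2. For CARS signals, $c(\lambda,2/3)<1$ whenever $\lambda\le1/3$.

*Proof:* Put $Q(\tau)=\int_0^\tau(A')^2$. By (4), $Q(\tau_-)=\lambda/U(\tau_-)$. The Cauchy–Schwarz inequality in (16), together with (5), gives $(UA')^2\le-U'R$. Thus
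$$Q'\le R\,(1/U)',\qquad Q\le\lambda/U.\tag{18}$$

Assume $c=1$. Then $\varepsilon f\le\lambda-\varepsilon$, and every profile satisfies
$$\Pr(\sigma\le\tau\mid X=0)\le\Pr(|Z|\ge h).$$
The event $\{\sigma>\tau\}$ is a set of paths invariant under $Y\mapsto-Y$. Relative to $X=0$, the equal mixture of $X=x$ and $X=-x$ has likelihood ratio
$$e^{-x^2Q/2}\cosh\Big(x\int_0^\tau A'\,dY\Big).$$
Under $X=0$, the integral is $\mathcal N(0,Q)$. The Neyman–Pearson lemma therefore gives
$$\Pr(\sigma>\tau\mid X=x)\ge\Pr(|x\sqrt Q+Z|<h).\tag{19}$$

Set $a^2=\lambda/U(\tau)$, which is at least $Q$. Multiplying (19) by $a^2x^2$ and averaging yields
$$\lambda\ge\varepsilon\,\mathbb E[(a\xi)^2;|a\xi+Z|<h].$$
Since $c=1$, we have $U(\tau_+)\to0$ as $\gamma\to0$. The inequality thus holds for every $a^2\ge\lambda/\mathbb EX^2$. It is trivial for smaller $a$, which proves the first claim.

For the second, suppose that $c=1$, $\rho=2/3$ and $\lambda\le1/3$. Then
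$$\frac{\lambda-\varepsilon}{1-\varepsilon}\le\frac17<\Pr(|Z|\ge1.46).$$
For CARS signals, $U=\Pr(X\neq0,\sigma>\tau)$, so $R\le\lambda-\varepsilon+U$. Integrating (18) gives
$$Q\le1+\frac{\lambda-\varepsilon}U+\ln\frac\varepsilon U.$$
At the time when $U=\varepsilon/4$, this gives $Q\le3+\ln4<2.1^2$. Then (19) implies
$$\tfrac14\ge\Pr(|2.1+Z|<1.46)>0.26,$$
a contradiction. ∎

### B. On the Validity of the Bound $n_f<K/2$

For a fixed $P$, define
$$\rho^*(\lambda)=\inf\{\rho:\ \rho\,(c(\lambda,\rho)+f(\lambda,\rho))=1\}.$$
Every $\rho$ at which OMP$_e$ has a nonvanishing failure probability is at least $\rho^*$.

**Theorem 2.** In the model of Definition 1, $0<\rho^*(\lambda)<1$ for every $P$ and $\lambda$, and the following hold.

1. For each $\rho<\rho^*$, OMP$_e$ recovers $\mathbf x$ w.h.p. As $\rho$ ranges over $(0,\rho^*)$, the limit of $L/M$ takes every value in $(0,1)$. Moreover,
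$$\lim_{\rho\uparrow\rho^*}f(\lambda,\rho)=\frac1{\rho^*}-1.$$
2. For each $\beta<1/\rho^*$, there is a nonempty interval $(\rho_\beta,\rho^*)$ on which, w.h.p., OMP$_e$ recovers $\mathbf x$ but needs more than $\beta K$ iterations.
3. For CARS signals, $1/\rho^*(\lambda)>3/2$ whenever $\lambda\le1/3$. For every $P$, $1/\rho^*(\lambda)\to\infty$ as $\lambda\to0$.

*Proof:* Apply Lemma 1 with $l=0$ and Lemma 2 with $\eta=\lambda/2$. For small $\rho$, they give $L\le C(\lambda)K$ w.h.p. Hence $\rho(c+f)\to0$ as $\rho\to0$, and $\rho^*>0$.

As $\rho\to1$, the ratio $(\lambda-\varepsilon)/(1-\varepsilon)$ tends to zero. Lemma 8 and (17) then give $c<1$. Thus $\rho^*<1$.

For $\rho<\rho^*$, we have $\rho(c+f)<1$. Recovery therefore holds w.h.p., and $c=1$. By Theorem 1, both $c=1$ and $\rho(c+f)=1$ hold at $\rho^*$. The first two claims follow by continuity.

For CARS signals and $\lambda\le1/3$, Lemma 8 gives $c(\lambda,2/3)<1$. Since $c=1$ on $(0,\rho^*]$, we obtain $\rho^*<2/3$. For general $P$, choose $h$ with $\Pr(|Z|\ge h)=\lambda$. Lemma 8 at $\rho^*$ gives $1/\rho^*\ge\mathcal M(h)$, which diverges as $\lambda\to0$ by (17). ∎

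On the intervals of Theorem 2, slow success has probability tending to one. A cap of $\beta K$ iterations turns these successes into failures.

### C. The Range in Which Few False Indices Suffice

**Theorem 3.** There are absolute constants $\lambda_0>0$ and $C_0$ with the following property. In the model of Definition 1, let $\lambda\le\lambda_0$ and $\theta=\sqrt{2\ln(1/\lambda)}$.

1. If $1/\rho\ge\mathcal M(\theta)+C_0\ln\theta$, then w.h.p. OMP$_e$ recovers $\mathbf x$ with $n_f\le K/\theta^2<K/2$.
2. If $1/\rho\le\mathcal M(\theta)-C_0\ln\theta$, then OMP$_e$ fails w.h.p.

Moreover, $|1/\rho^*(\lambda)-\mathcal M(\theta)|\le C_0\ln\theta$.

*Proof:* All constants in this proof are absolute. If $\Pr(|Z|\ge h)=\lambda$, then $h^2\ge\theta^2-C\ln\theta$. By (17), $\mathcal M(h)\ge\mathcal M(\theta)-C\ln\theta$. Lemma 8 proves the second claim and the lower bound on $1/\rho^*$.

For the first claim, take instead
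$$h^2=2\ln(1/\varepsilon)+8\ln\ln(1/\varepsilon).$$
If $1/\rho\le\theta^3$, then $h^2\le\theta^2+C\ln\theta$, so $\mathcal M(h)\le\mathcal M(\theta)+C\ln\theta$. If $1/\rho>\theta^3$, we use $\mathcal M(h)\le C(\theta^2+\ln(1/\rho))$. In both cases, suitable $C_0$ and $\lambda_0$ ensure that
$$1/\rho>\max\{\mathcal M(h)+4,\ 32\}.\tag{20}$$

Fix a profile. By (16), $d(A^2U)=\mathbb E[Y_\sigma^2-W_\sigma^2;\sigma\in d\tau]$. Using (5) and $A^2U=\lambda\tau_-$ at time $\tau_-$, we obtain
$$A^2U+\mathbb E[W_\sigma^2;\sigma\le\tau]=\lambda\tau-\int_{\tau_-}^\tau\Pr(\sigma\le s)\,ds.\tag{21}$$

Define the continuous nondecreasing function
$$J(\tau)=\mathbb E[1+W_\sigma^2/\sigma;\ X=0,\ \sigma\le\tau],$$
which vanishes at $\tau_-$. Consider any time with $J(\tau)\le\varepsilon$. Then $\Pr(\sigma\le\tau)\le2\varepsilon$. The false indices contribute at most $\varepsilon\tau$ to the expectation in (21). By optional stopping, so do the correct indices. With $a=A/\sqrt\tau$ and $b=B/\sqrt\tau$, it follows that
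$$\lambda-4\varepsilon\le a^2U\le\lambda.$$
On the other hand, $\sigma>\tau$ implies $|Y_\tau|<B(\tau)$, so
$$a^2U\le\varepsilon\,\mathbb E[(a\xi)^2;|a\xi+Z|<b].\tag{22}$$
By (20), we must have $b>h$.

We next bound how often $b$ can be small. Equation (4) and the Cauchy–Schwarz inequality give $|A/\tau-a^2U|\le\sqrt{\lambda\varepsilon}$. Hence
$$\tfrac12\lambda\sqrt\tau\le a\le2\lambda\sqrt\tau.$$
On the event in (22), either $|a\xi|\le2b$ or $|a\xi|\le2|Z|$. Therefore
$$\mathbb E[(a\xi)^2;|a\xi|\le2b]\ge1/\rho-8\ge1.$$

Call $[e^k,e^{k+1})$ an epoch, and put $a_k=\lambda e^{k/2}$. Suppose that this epoch contains a time with $J\le\varepsilon$ and $b^2\le j+1$, where $j\ge1$. Then
$$\mathbb E\big[(a_k\xi)^2;\ |a_k\xi|\le4\sqrt{j+1}\big]\ge\tfrac1{16}.$$
For each value of $\xi$, the sum of the integrands over $k\in\mathbb Z$ is a geometric series bounded by $Cj$. There are thus at most $Cj$ such epochs.

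Within one epoch, $\sup W_\tau^2/\tau$ reaches $j$ with probability at most $Cje^{-j/2}$. This follows by dividing the epoch into $j$ pieces of equal logarithmic length and applying the Gaussian maximal inequality on each piece. For a false index, $W_\sigma^2/\sigma=b(\sigma)^2$. Grouping by the integer part of this value gives, as long as $J\le\varepsilon$,
$$J\le C\sum_{j\ge\lfloor h^2\rfloor}j^3e^{-j/2}\le Ch^6e^{-h^2/2}\le\frac{C\varepsilon}{\ln(1/\varepsilon)}\le\frac\varepsilon2.$$

By continuity, $J\le\varepsilon/2$ throughout the profile. Since $b>h$, we obtain $\Pr(X=0,\sigma<\infty)\le\varepsilon/(2h^2)$ for every $\gamma$. Equation (15) gives $f\le1/(2\theta^2)$. Then $\rho(c+f)<1$, which proves the first claim and the upper bound on $1/\rho^*$. ∎

For CARS signals, taking $a=\theta-\sqrt\theta$ and using (17) shows that $\mathcal M(\theta)\sim\theta^2$. As $\lambda\to0$, the longest typical successful runs below $\rho^*$ therefore take
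$$(2+o(1))\,K\ln(N/M)$$
iterations. Adding $O(K\ln\ln(N/M))$ observations reduces this number to $(1+o(1))K$.

## IV. Conclusion

For Gaussian observation matrices and bounded coefficients in the proportional regime, OMP$_e$ cannot pass directly from quick recovery to failure. It first passes through a range in which recovery is exact but takes almost $M$ iterations. Neither the bound $n_f<K/2$ suggested by the experiments of [1], nor any other fixed multiple of $K$, holds throughout the region of success. For small $\lambda$, that bound does hold for successful runs outside a window of relative width $O(\ln\ln(1/\lambda)/\ln(1/\lambda))$, where the constant depends on $P$.

The results are asymptotic and do not conflict with the finite-size histograms of [1]. We have not bounded the length of the slow interval from below. We have also not proved that recovery fails for every $\rho>\rho^*$: failure is established in the ranges given by Lemma 8 and Theorem 3. Unbounded coefficients, including the Gaussian ensemble of [1], and noisy observations remain to be treated.
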